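# The Oracle Complexity of Essential ε-Optimality in Canonical D.C. Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's incumbent transcending method finds an essential ε-optimal solution of a canonical d.c. program in finitely many steps. We determine how many calls to a first-order oracle this task requires in the worst case. We assume that the convex constraint defines a convex body, that bounds on the scale of the data are known, and that the reverse convex constraint involves $d\ge2$ of the $n$ variables and satisfies a known affine-invariant width bound $W$. A deterministic algorithm then needs only $(1+W/(2\varepsilon))^{(d-1)/2}$ calls, up to a factor polynomial in $n$ and polylogarithmic in the accuracy and the scale. Once the scale bound exceeds an explicit threshold, this is optimal up to the same factor, even among randomized algorithms. No factor exponential in the dimension is lost. The bounds count oracle calls, not arithmetic operations.

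**Key words:** Essential ε-optimal solution, Incumbent transcending, Reverse convex programming, Oracle complexity, Centerpoint.

## 1. Introduction

The canonical form of a d.c. program is

$$\min\{f(x)\mid h(x)\ge0,\ x\in D\},\qquad D=\{x\mid g(x)\le0\},\tag{CDC}$$

where $f,g,h:\mathbb R^n\to\mathbb R$ are convex and $D$ is compact with nonempty interior. Its optimum may be an isolated feasible point, which a small change of the data can destroy. Tuy [17] therefore proposed to look for a *nonisolated* feasible point $\bar x$ such that

$$f(\bar x)-\eta\le\inf\{f(x)\mid h(x)>\varepsilon,\ x\in D\}.\tag{1}$$

Such a point is called *essential $(\varepsilon,\eta)$-optimal*. For $\eta\le\varepsilon$ it is essential ε-optimal in the sense of [17]. The problem is *essentially infeasible* if $h\le\varepsilon$ on $D$. To *solve* it will mean to return such an $\bar x$ or to declare, correctly, essential infeasibility.

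The main result of [17] (Proposition 2, and Proposition 3 for (CDC)) is that successive incumbent transcending (SIT) does this, with $\eta=\varepsilon$, in finitely many steps. The total number of steps is not estimated there. The approach was developed further in [18] and applied in [11] to problems with few nonconvex variables. A general convergence theory of outer approximation for (CDC) is given in [4].

The closest quantitative results come from polyhedral approximation. Pirani [15] bounds by $O(\varepsilon^{-d/2})$ the number of subproblems in the d.c. method of [16], when the approximated component is smooth and curved in $d$ directions. The exponent $(n-1)/2$ for approximating convex bodies goes back to Dudley [7] and Bronshtein and Ivanov [6]. In affine-invariant form, with relative error $\delta$, polytopes and coverings of size $2^{O(n)}\delta^{-(n-1)/2}$ were obtained by Naszódi, Nazarov and Ryabogin [13] and by Arya, da Fonseca and Mount [1]. Random sampling gives roughly $\delta^{-n}$ points [12]. For the containment problem, a special case of (CDC), Eisenbrand, Rothvoss, Russo and Skorupinski [8] show that the best ratio attainable in oracle-polynomial time has order $n/\log n$. At a fixed accuracy these results leave a factor exponential in $n$ undetermined, so they do not identify the growth rate of the cost.

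We determine that rate, for all dimensions and accuracies at once. An *oracle call* at $x$ returns the value and one subgradient of each of $f,g,h$ at $x$. Write $|\cdot|$ for the Euclidean norm and $E=\{x\in D\mid h(x)\le0\}$. The algorithm is given an integer $2\le d\le n$ and numbers $\Gamma\ge1$, $W>0$ such that:

**(A1)** $D$ contains some ball of radius $1/\Gamma$, and $|x|\le\Gamma$ on $D$. The subgradients of $f$ and $h$ at points of $D$ have norm at most $\Gamma$.

**(A2)** $h$ depends only on $x_1,\dots,x_d$.

**(A3)** $\langle y,x-x'\rangle\le W$ for all $x,x'\in E$, $z\in D$ and $y\in\partial h(z)$.

Every problem (CDC) with $n\ge2$ satisfies these conditions for $d=n$, some $\Gamma$, and $W=2\Gamma^2$. Condition (A3) is invariant under affine changes of variables, and often holds with a much smaller $W$. If $h$ is $L$-Lipschitz in any norm in which $E$ has diameter at most $R$, one can take $W=LR$, and the norm need not be known. Put

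$$\Lambda=1+\frac{W}{2\varepsilon}.$$

We prove that, for $0<\eta\le\min\{\varepsilon,1\}$, the least worst-case number $N$ of oracle calls under (A1)–(A3) satisfies

$$\tfrac12\Lambda^{(d-1)/2}-1\ \le\ N\ \le\ C\,n^2d^4\,\Lambda^{(d-1)/2}\log^{3/2}\frac{n\Gamma}{\eta},\tag{2}$$

where $C$ is an absolute constant. The upper bound is attained by a deterministic algorithm. The lower bound also holds for randomized algorithms, and requires $\Gamma\ge(1+W)\sqrt{2+4\varepsilon/W}$.

The upper bound is the main contribution. The algorithm follows the pattern of centerpoint methods in convex optimization [3, 10], and rests on a centerpoint theorem for pairs consisting of a point and an affine function, which we believe to be new. The idea of reweighting a distribution until its mean nearly attains the average of a quadratic form appears in Barak, Kothari and Steurer [2] and in Eldan [9]. We need a version with bounded density and the sharp exponent. The lower bound is a hidden cap argument of a familiar kind (compare [8, 14]).

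Section 2 proves the lower bound. Sections 3 and 4 contain the reweighting lemma and the centerpoint theorem. The algorithm and the main theorem are in Section 5. Section 6 treats the containment problem as an example, and Section 7 concludes.

## 2. The Unavoidable Cost of Essential Optimality

In the hard problems, $D$ has a spike and the excluded region $\{h<0\}$ is flattened, both in the same unknown direction.

**PROPOSITION 1.** *Let $\varepsilon,\eta>0$ and $\Gamma\ge(1+W)\sqrt{2+4\varepsilon/W}$. Suppose that a randomized algorithm makes at most $N$ oracle calls and solves each problem satisfying (A1)–(A3) with probability at least $1/2$. Then $N+1\ge\frac12\Lambda^{(d-1)/2}$.*

*Proof.* Let $\lambda=1+2\varepsilon/W$, so that $1-1/\lambda=1/\Lambda$. Choose $r,\rho>1$ with $\rho\lambda<r^2<2\lambda$. Let $B$ be the unit ball and $\pi$ the orthogonal projection onto $\mathbb R^d\times\{0\}$. For a unit vector $u=\pi u$, set

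$$f(x)=|x|,\qquad D_u=\operatorname{conv}(B\cup\{\pm ru\}),\qquad h_u(x)=\frac W2\Big(\frac{\max\{|\pi x|,\ r|\langle u,x\rangle|\}}{\rho}-1\Big),$$

and let $g_u+1$ be the gauge of $D_u$. Let the oracle return subgradients of least norm.

Conditions (A1) and (A2) are immediate. Since $h_u+W/2$ is a seminorm, each subgradient $y$ of $h_u$ satisfies $|\langle y,x\rangle|\le h_u(x)+W/2$ for all $x$. This gives (A3). Also $h_u(ru)>\varepsilon$, so a correct answer must be a feasible point.

Consider the cone $K_u=\{x\mid \pi x\ne0,\ r|\langle u,x\rangle|\ge|\pi x|\}$. If $x\neq0$ and $r|\langle u,x\rangle|\le|x|$, then $D_u\subset\{z\mid\langle x,z\rangle\le|x|\}$, and so $g_u(x)=|x|-1$. Hence, outside $K_u$, the oracle answers as it does for the reference problem

$$f(x)=|x|,\qquad g_0(x)=|x|-1,\qquad h_0(x)=\tfrac W2\big(|\pi x|/\rho-1\big).$$

This problem satisfies (A1)–(A3) and is infeasible. In particular, all feasible points of the problem indexed by $u$ lie in $K_u$.

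Let $u$ be uniformly distributed. Then $1-u_1^2$ has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$ on $(0,1)$. Substituting $s=as'$ shows that $\Pr\{1-u_1^2\le a\}\le a^{(d-1)/2}$. Thus a fixed point lies in $K_u$ with probability at most $(1-r^{-2})^{(d-1)/2}$.

Fix the random choices of the algorithm and run it on the reference problem. Its queries and its output form at most $N+1$ points. If none lies in $K_u$, the run on the problem indexed by $u$ is the same, and it fails. Averaging gives

$$\tfrac12\le(N+1)(1-r^{-2})^{(d-1)/2}.$$

Now let $r^2\downarrow\lambda$. □

## 3. A Reweighting Lemma

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the Gaussian isoperimetric function $I=\varphi\circ\Phi^{-1}$ on $[0,1]$, familiar from Bobkov's inequality [5]. It is continuous, concave and symmetric about $1/2$, and $I(0)=0$. On $(0,1)$,

$$I'=-\Phi^{-1},\qquad I''=-1/I.$$

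For $0<\delta<1$ define

$$t=\sqrt{6+(d-1)\log(1/\delta)},\qquad p_0(\delta)=\Phi(-t).$$

The standard bounds $t\le\varphi(t)/\Phi(-t)\le2t$, valid for $t\ge1$, give

$$p_0(\delta)\ge\frac{c_1\,\delta^{(d-1)/2}}{\sqrt{d\log(2/\delta)}}\tag{3}$$

with an absolute constant $c_1>0$.

**LEMMA 1.** *Let $q$ be a quadratic form on a finite-dimensional real space, with at most $d$ positive eigenvalues, where $d\ge2$. Let the vectors $a_1,\dots,a_M$ and the positive probability weights $\mu_i$ satisfy $q(a_i)\ge1$ and $\sum\mu_ia_i=0$. For every $0<\delta<1$ there are probability weights $\nu_i\le\mu_i/p_0(\delta)$ such that*

$$q\Big(\sum\nu_ia_i\Big)\ge1-\delta .$$

*Proof.* Write $p=p_0(\delta)$, and let $[\cdot,\cdot]$ be the symmetric bilinear form of $q$. On the polytope $V=\{v\in[0,1]^M\mid\sum\mu_iv_i=p\}$ define

$$m(v)=\frac1p\sum\mu_iv_ia_i,\qquad s(v)=q(m(v)),\qquad\tau(v)=\frac1p\sum\mu_iI(v_i).$$

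Suppose that the lemma fails, so that $s(v)<1-\delta$ on $V$. Let $v$ maximize over $V$ the continuous function

$$G(v)=F(s(v))+\tfrac12\tau(v)^2,\qquad F(s)=s-\tfrac{d-1}2\log(1-s).$$

Write $m,s,\tau$ for the values at this maximizer.

The constant vector $(p,\dots,p)$ has $G=\frac12(\varphi(t)/\Phi(-t))^2\ge t^2/2$. Since $F$ is strictly increasing, $\tau^2/2>t^2/2-F(1-\delta)>2$. Thus $\tau>2$. Moreover $0<v_i<1$ for all $i$. Otherwise a short step toward the constant vector would increase $G$, because $I$ has infinite slope at $0$ and $1$.

Put

$$\tilde v_i=I(v_i)/\tau,\qquad\rho_i=\mu_i\tilde v_i/p,\qquad\tilde m=\sum\rho_ia_i .$$

Then $\tilde v\in V$, the $\rho_i$ are positive probability weights, and $m(\tilde v)=\tilde m$. We show that $s(\tilde v)>s$ and $\tau(\tilde v)\ge\tau$, which contradicts the choice of $v$.

(i) *Proof that $s(\tilde v)>s$.* For $\zeta\in\mathbb R^M$ let $w(\zeta)=\sum\rho_i\zeta_i(a_i-\tilde m)$. If $\sum\rho_i\zeta_i=0$, the vector with entries $v_i+\theta I(v_i)\zeta_i$ lies in $V$ for small $|\theta|$. The derivatives at $\theta=0$ along this line are

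$$m'=\tau w,\qquad s'=2\tau[m,w],\qquad s''=2\tau^2q(w),\qquad\tau''=-\tau\sum\rho_i\zeta_i^2,$$

where the last identity uses $I''=-1/I$. Define

$$\beta=2F'(s)=2+\frac{d-1}{1-s},\qquad\kappa=4F''(s)=\frac{2(d-1)}{(1-s)^2},\qquad Q_1=\beta q+\kappa[m,\cdot\,]^2 .$$

At the maximizer, $F's''+F''s'^2+\tau'^2+\tau\tau''\le0$. Dropping $\tau'^2$ and dividing by $\tau^2$, we obtain

$$Q_1(w(\zeta))\le\sum\rho_i\zeta_i^2 .\tag{4}$$

This holds for all $\zeta$, since subtracting the $\rho$-mean from $\zeta$ leaves $w(\zeta)$ unchanged and does not increase the right side.

For a quadratic form $Q$, let $T(Q)=\sum\rho_iQ(a_i-\tilde m)$. This is the trace of $Q\circ w$ with respect to the inner product $\sum\rho_i\zeta_i\zeta_i'$. The form $Q\circ w$ has no more positive eigenvalues than $Q$. Hence (4) implies:

$$\text{if }Q\le Q_1\text{ and }Q\text{ has at most }j\text{ positive eigenvalues, then }T(Q)\le j.\tag{5}$$

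We claim that

$$\beta T(q)<d-1+2(1-s)=\beta(1-s).\tag{6}$$

If $s<1/2$, this follows from (5) with $Q=\beta q$ and $j=d$.

Let $s\ge1/2$. As $q(m)=s>0$, the form $q_0=q-[m,\cdot\,]^2/s$ has at most $d-1$ positive eigenvalues, by the law of inertia. So $Q_1=\beta q_0+(\beta/s+\kappa)[m,\cdot\,]^2$ has at most $d$. With $\alpha=\beta/(\beta+\kappa s)$ we have

$$\beta q=(1-\alpha)\beta q_0+\alpha Q_1 .$$

Applying (5) to $\beta q_0$ and to $Q_1$ gives $\beta T(q)\le d-1+\alpha$. Finally,

$$\alpha<\frac{2\beta}{\kappa}=(1-s)\,\frac{d-1+2(1-s)}{d-1}\le2(1-s),$$

which proves (6).

Since $T(q)=\sum\rho_iq(a_i)-q(\tilde m)\ge1-q(\tilde m)$, inequality (6) yields $q(\tilde m)>s$.

(ii) *Proof that $\tau(\tilde v)\ge\tau$.* As $\varphi(1)/\Phi(-1)<2<\tau$, there is $c>1$ with $\varphi(c)/\Phi(-c)=\tau$. Then $b=\Phi(-c)$ satisfies $b<1/2$, $I(b)=\tau b$ and $I'(b)=c$. The concave function $L(u)=I(u)-cu$ vanishes at $0$, increases on $[0,b]$ and decreases on $[b,1]$.

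For $0<u<1$ put $\tilde u=I(u)/\tau$. Since $I(u)/u$ decreases and $I$ is symmetric, we have the following cases.

- If $u\le b$, then $u\le\tilde u\le b$.
- If $b\le u\le1-b$, then $b\le\tilde u\le u$.
- If $u>1-b$, then $0\le\tilde u\le b$, so $L(\tilde u)\ge0$, while $L(u)\le\varphi(0)-1/2<0$.

In every case $L(\tilde u)\ge L(u)$. Take $u=v_i$ and sum with the weights $\mu_i$. The linear terms cancel because $v,\tilde v\in V$, and we get $\tau(\tilde v)\ge\tau$. □

## 4. Centerpoints for a Reverse Convex Constraint

In convex optimization a query is useful if every cut through it discards many candidate solutions. In (CDC) the answer may instead be that $h(x)\le0$. We therefore attach to each candidate an affine function representing its reason for being feasible, and ask that this answer refute many of these functions.

**PROPOSITION 2.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le d\le n$, $\lambda>1$, $\delta=1-1/\lambda$ and*

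$$p=\frac{c_0\,\delta^{(d-1)/2}}{n\,d^4\sqrt{\log(2/\delta)}}.\tag{7}$$

*Consider a nonempty finite list of pairs $(z,\ell)$, where $z\in\mathbb R^n$, $\ell$ is an affine function of the first $d$ coordinates, and $\ell(z)\ge\lambda$. Then some $x\in\mathbb R^n$ satisfies:*

(C1) *each closed halfspace containing $x$ contains $z$ for at least a fraction $p$ of the pairs;*

(C2) *$|\ell(x)|\ge1$ for at least a fraction $p$ of the pairs.*

*Proof.* We may assume $\lambda\le d$. Indeed, replacing a larger $\lambda$ by $d$ preserves the hypothesis and lowers (7) by a factor of at most $\sqrt{2e}$. We take $c_0$ so small that $(n+1)p\le1$. Let $\mu$ be the uniform probability measure on the list, and suppose that no point satisfies both conditions.

(i) *A convex body of deep points.* By separation, the set $P$ of points satisfying (C1) is the intersection of the polytopes $\operatorname{conv}\{z\mid(z,\ell)\in S\}$ over all sublists $S$ with $\mu(S)>1-p$. Let $H$ be a convex set with $\mu\{z\in H\}\ge(n+1)p$. Any $n+1$ of these polytopes have a common point in $H$, so Helly's theorem gives $P\cap H\ne\emptyset$. In particular, $P\neq\emptyset$.

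From now on we work in the space $\mathbb R^d$ of the first $d$ coordinates, and write $z$ also for the projection of $z$. The points where (C2) fails form an open set containing the projection of $P$. So (C2) fails throughout some compact convex set $K$ with nonempty interior that contains this projection.

On the space $\mathcal A$ of affine functions on $\mathbb R^d$, use the norm $\|\psi\|=\max_K|\psi|$, with dual norm $\|\cdot\|_*$. Identify a point with its evaluation functional. Points of $K$ then have dual norm $1$. If $\|\psi\|\le1$, the convex sets $\{\psi>1\}$ and $\{\psi<-1\}$ miss $K$. Hence

$$\mu\{|\psi(z)|>1\}<2(n+1)p\quad(\|\psi\|\le1),\qquad\mu\{|\ell(x)|\ge1\}<p\quad(x\in K).\tag{8}$$

Put $\omega(\psi)=\frac12(\max_K\psi-\min_K\psi)$. Subtracting from $\psi$ the midpoint of its range on $K$, we see that

$$\psi(x)\le\max_K\psi+(\lambda-1)\omega(\psi)=\min_K\psi+(\lambda+1)\omega(\psi)\qquad\text{if }\|x\|_*\le\lambda.\tag{9}$$

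(ii) *Making the pairs bounded.* Fix $x^0\in K$ and discard the pairs with $|\ell(x^0)|\ge1$. At least half of the mass remains. To each remaining pair we assign a pair $(z',\ell')$ such that

$$\ell'(z')\ge\lambda,\qquad\|z'\|_*\le\lambda,\qquad\|\ell'\|\le\lambda,\qquad\omega(\ell')\ge\tfrac12,\tag{10}$$

$$z'\in\operatorname{conv}(K\cup\{z\}),\qquad|\ell'(x)|>1\ \Rightarrow\ |\ell(x)|>1\quad(x\in K).\tag{11}$$

Suppose first that $\|z\|_*>\lambda$. Take $z'$ on the segment $[x^0,z]$ with $\|z'\|_*=\lambda$, and take $\ell'$ with $\|\ell'\|=1$ and $\ell'(z')=\lambda$. By (9), $\omega(\ell')\ge1$. The other requirements are clear.

Suppose next that $\|z\|_*\le\lambda$. We know that $\min_K\ell<1$. If $\min_K\ell>-1$, replace $\ell$ by $1+\theta(\ell-1)$, with $\theta>1$ chosen to make the minimum equal to $-1$. This preserves both the inequality $\ell(z)\ge\lambda$ and the set $\{x\in K\mid|\ell(x)|>1\}$. So we may assume $\min_K\ell\le-1$. Then (9) gives

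$$(\lambda+1)\omega(\ell)\ge\lambda-\min_K\ell .$$

It follows that $\omega(\ell)\ge1$. Since also $\max_K\ell\le2\omega(\ell)$, it follows that $\|\ell\|\le(\lambda+1)\omega(\ell)$.

If $\|\ell\|\le\lambda$, keep this pair. Otherwise take $\ell'=\pm\lambda\ell/\|\ell\|$ and $z'\in K$, with the sign and the point chosen so that $\ell'(z')=\lambda$. Then $\omega(\ell')\ge\lambda/(\lambda+1)\ge1/2$. In both cases (10) and (11) hold.

(iii) *Fixing one coefficient.* Choose affine coordinates in which a simplex of largest volume in $K$ has vertices $0,e^1,\dots,e^d$. Maximality implies $K\subset[-1,1]^d$. By (10), the gradient $y$ of $\ell'$ satisfies $\sum|y_i|\ge1/2$ and $|y_i|\le2\lambda$ for all $i$. So $1/(2d)\le|y_j|\le2d$ for some $j$.

Let $\gamma=1-1/(2d)$. Choose $\theta\in(\gamma,1]$ such that $\theta|y_j|$ is an integer power of $\gamma$, and put $\ell''=1+\theta(\ell'-1)$. Then $\|\ell''\|\le\lambda$, the implication in (11) holds for $\ell''$, and

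$$\ell''(z')\ge\lambda_1:=1+\gamma(\lambda-1).$$

The label $(j,\theta y_j)$ takes at most $2d\,(1+2d\log(8d^2))$ values. Keep only the pairs having the most frequent label $(j,b)$. Their mass $\alpha$ is at least $c_2/(d^2\log d)$, with $c_2>0$ absolute.

(iv) *Reweighting.* Write $\psi\in\mathcal A$ as $y_0+\sum_{i=1}^dy_ix_i$, and write $\xi(\psi)=\sum_{i=0}^d\xi_iy_i$ for $\xi\in\mathcal A^*$. Evaluation functionals have $\xi_0=1$. Therefore all the vectors $\pm(z',\ell'')$ lie in the subspace $\{y_j=b\xi_0\}$ of $\mathcal A^*\times\mathcal A$. On this subspace,

$$\xi(\psi)=\xi_0(y_0+b\xi_j)+\sum_{i\ne0,j}\xi_iy_i .$$

This is a sum of $d$ products of linear forms, so it has at most $d$ positive eigenvalues.

Apply Lemma 1 to $q(\xi,\psi)=\xi(\psi)/\lambda_1$ and the equally weighted vectors $\pm(z',\ell'')$, with tolerance $\delta_1=(1-1/d)\delta$. We obtain weights $\nu^+,\nu^-\ge0$ on the kept pairs whose sum $\nu$ is a probability measure with $\nu\le\mu/(\alpha p_0(\delta_1))$. The vectors

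$$\xi=\sum(\nu^+-\nu^-)\,z',\qquad\psi=\sum(\nu^+-\nu^-)\,\ell''$$

satisfy

$$\xi(\psi)\ge(1-\delta_1)\lambda_1\ge\lambda_1-\delta_1\lambda=1+\frac{\lambda-1}{2d}.\tag{12}$$

We have $\delta_1^{(d-1)/2}\ge e^{-1/2}\delta^{(d-1)/2}$, $\log(2/\delta_1)\le2\log(2/\delta)$ and $\log d\le\sqrt d$. So (3) and (7) show that, for a sufficiently small absolute $c_0$,

$$\frac{2(n+1)p}{\alpha\,p_0(\delta_1)}\le\frac1{6d}.$$

Each event in (8) therefore has $\nu$-measure at most $1/(6d)$.

Let $\chi\in\mathcal A$ with $\|\chi\|\le1$. By (10), $|\chi(z')|\le\lambda$ always. By (11), $|\chi(z')|\le1$ unless $|\chi(z)|>1$. Hence $\|\xi\|_*\le1+(\lambda-1)/(6d)$. In the same way, for $x\in K$ we have $|\ell''(x)|\le\lambda$ always and $|\ell''(x)|\le1$ unless $|\ell(x)|>1$. Hence $\|\psi\|\le1+(\lambda-1)/(6d)$. Since $\lambda\le d$,

$$\xi(\psi)\le\Big(1+\frac{\lambda-1}{6d}\Big)^2\le1+\frac{13(\lambda-1)}{36d}.$$

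This contradicts (12). □

## 5. Finding an Essential Solution with Few Oracle Calls

Assume (A1)–(A3), and let $0<\eta\le\min\{\varepsilon,1\}$. Since (A3) always holds with $2\Gamma^2$ in place of $W$, we may assume $W\le2\Gamma^2$. Define the grid

$$Z=\{z\in\sigma\mathbb Z^n\mid|z|\le\Gamma\},\qquad\text{where}\quad\theta=\frac{\eta}{5d\Gamma^2},\quad\sigma=\frac{\theta}{\Gamma\sqrt n}.$$

A *candidate* is a pair $(z,\ell_{z,y})$, where $z,y\in Z$, $y_i=0$ for $i>d$, and

$$\ell_{z,y}(x)=\frac{W/2+\varepsilon-\langle y,z-x\rangle}{W/2+\varepsilon/d}.$$

The value $\lambda=\ell_{z,y}(z)>1$ is the same for all candidates, and

$$\delta=1-\frac1\lambda=\frac{1-1/d}{\Lambda}.\tag{13}$$

Let $p$ be given by (7).

**Centerpoint SIT Algorithm**

*Step 0.* Let $\mathcal L$ be the list of all candidates. There is no incumbent. Set $k=1$.

*Step 1.* If $\mathcal L=\emptyset$, stop. Return the incumbent $\bar x$ if there is one, and otherwise declare essential infeasibility.

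*Step 2.* Choose $x^k$ satisfying (C1) and (C2) for $\mathcal L$. Call the oracle at $x^k$, obtaining $u^k\in\partial g(x^k)$ and $w^k\in\partial f(x^k)$.

*Step 3.* Update the list as follows.

(a) If $g(x^k)>0$, delete the candidates with $\langle u^k,z-x^k\rangle\ge0$.

(b) If $g(x^k)\le0$ and $h(x^k)\le0$, delete the candidates with $|\ell_{z,y}(x^k)|\ge1$.

(c) If $g(x^k)\le0$ and $h(x^k)>0$, delete the candidates with $\langle w^k,z-x^k\rangle\ge0$. Set $\bar x\leftarrow x^k$ if there is no incumbent or if $f(x^k)<f(\bar x)$.

Increase $k$ by one and go to Step 1.

**THEOREM 1.** *Under (A1)–(A3), and for $0<\eta\le\min\{\varepsilon,1\}$, the algorithm stops after at most*

$$C\,n^2d^4\Big(1+\frac W{2\varepsilon}\Big)^{(d-1)/2}\log^{3/2}\frac{n\Gamma}{\eta}$$

*oracle calls, where $C$ is an absolute constant. It either returns an essential $(\varepsilon,\eta)$-optimal solution $\bar x$ with $h(\bar x)>0$, or correctly declares (CDC) essentially infeasible.*

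*Proof.* By Proposition 2 the point $x^k$ exists, and each case of Step 3 deletes at least a fraction $p$ of the list. (A zero subgradient in (a) or (c) deletes the whole list.) The initial list has at most $(1+2\Gamma/\sigma)^{2n}$ members. The number of calls is therefore at most

$$1+\frac{2n}{p}\log\Big(1+\frac{10d\sqrt n\,\Gamma^4}{\eta}\Big).$$

By (13), $\delta^{-(d-1)/2}\le\sqrt e\,\Lambda^{(d-1)/2}$ and $2/\delta\le4(1+\Gamma^2/\eta)$. Substituting in (7) gives the stated bound.

Every incumbent lies in $D$ and has $h(\bar x)>0$. Since $D$ is a convex body and $h$ is continuous, it is a nonisolated feasible point. It remains to show that, for any $x^*\in D$ with $h(x^*)>\varepsilon$, the algorithm ends with an incumbent satisfying $f(\bar x)\le f(x^*)+\eta$.

We first find $y^0$, supported on the first $d$ coordinates, such that $|y^0|\le\Gamma$ and

$$\varepsilon\le\langle y^0,x^*-x\rangle\le\varepsilon+W\qquad(x\in E).\tag{14}$$

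If $E=\emptyset$, take $y^0=0$. Otherwise let $y^*\in\partial h(x^*)$ and $b=\min_{x\in E}\langle y^*,x^*-x\rangle$. The subgradient inequality gives $b\ge h(x^*)>\varepsilon$. By (A3), $\langle y^*,x^*-x\rangle\le b+W$ on $E$. So $y^0=(\varepsilon/b)y^*$ has the required properties.

The set $(1-\theta)x^*+\theta D$ lies in $D$ and contains a ball of radius $\theta/\Gamma=\sigma\sqrt n$. It therefore contains a point $z\in Z$. We have $|z-x^*|\le2\theta\Gamma$, and so

$$f(z)\le f(x^*)+2\theta\Gamma^2\le f(x^*)+\eta.$$

Round the coordinates of $y^0$ toward zero to obtain $y\in Z$ with $|y-y^0|\le\theta/\Gamma$. For $x\in E$,

$$|\langle y,z-x\rangle-\langle y^0,x^*-x\rangle|\le|y|\,|z-x^*|+|y-y^0|\,|x^*-x|\le4\theta\Gamma^2<\varepsilon/d .$$

Together with (14), this gives $|\ell_{z,y}|<1$ on $E$.

The candidate $(z,\ell_{z,y})$ is thus never deleted in case (b). It is never deleted in case (a) either, since that would imply $g(z)\ge g(x^k)>0$. As the list ends empty, this candidate is deleted in case (c) at some iteration $k$. An incumbent then exists, and the final one satisfies

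$$f(\bar x)\le f(x^k)\le f(z)\le f(x^*)+\eta.\qquad\square$$

Theorem 1 and Proposition 1 together prove (2).

**REMARK 1.** As in [17], the incumbents are successively better nonisolated feasible points, so they remain usable if the run is interrupted. One list serves all incumbents, and their number does not enter the bound. The objective tolerance $\eta$ appears only in a logarithm. No interior point of $D$ has to be supplied, but $\Gamma$ and $W$ must be known. The algorithm uses $h$ only to test whether $h(x)>0$ at points of $D$, and uses $g$ only as a separation oracle.

**REMARK 2.** Condition (C1) defines a polytope and (C2) a finite union of polyhedra, both determined by $\mathcal L$. So $x^k$ can be found by finitely many linear programs without oracle calls. This computation is very large, and we claim no efficient bound for it.

**REMARK 3.** The usual lifting extends the upper bound to a constraint $h_1-h_2\ge0$ with $h_1,h_2$ convex. Take $T>\max_Dh_2$, replace $D$ by $\{(x,t)\mid x\in D,\ h_2(x)\le t\le T\}$, and use the constraint $h_1(x)-t\ge0$. An incumbent $(\bar x,\bar t)$ has $h_1(\bar x)-h_2(\bar x)>0$, and each $x\in D$ lifts to $(x,h_2(x))$ with the same constraint value. Thus (1) carries over. If $h_1$ depends on $d$ variables, Theorem 1 applies with exponent $d/2$ and with the constants $\Gamma,W$ of the lifted problem.

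## 6. An Example: Containment of Convex Bodies

Let $D\subset\mathbb R^n$ be a convex body satisfying the size bounds in (A1) and given by a separation oracle. Let $Q=-Q$ be a convex body given by a membership oracle and containing the ball of radius $1/\Gamma$ about the origin. Given $\lambda>1$, we want to find a point of $D\setminus Q$ or to conclude that $D\subset\lambda Q$.

Take $f=0$, $h=\|\cdot\|_Q-1$ and $\varepsilon=\lambda-1$. Condition (A3) holds with $W=2$, whatever the shapes of the two bodies, and $\Lambda=\lambda/(\lambda-1)$. By Theorem 1 and Remark 1, a deterministic algorithm needs at most

$$C\,n^6\Big(\frac{\lambda}{\lambda-1}\Big)^{(n-1)/2}\log^{3/2}\frac{n\Gamma}{\min\{\lambda-1,1\}}$$

calls. For $d=n$ and $W=2$, the constraints in the proof of Proposition 1 have this form. So, for $\Gamma\ge3\sqrt{2\lambda}$, at least $\frac12(\lambda/(\lambda-1))^{(n-1)/2}-1$ calls are necessary.

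The exponential term is essentially the square root of the term $(\lambda/(\lambda-1))^n$ in the sampling bound of [12]. Suppose, for instance, that $\Gamma\ge3\sqrt{2\lambda}$ is polynomial in $n$. For $\lambda=2$ the complexity is then $2^{n/2}$ up to polynomial factors, against $2^n$ for that sampling bound. The complexity becomes polynomial when $\lambda$ reaches order $n/\log n$, in agreement with [8].

## 7. Conclusions

For canonical d.c. programs, the finite termination theorem of [17] can be replaced by a nearly exact count. Under (A1)–(A3), with $\Gamma$ large enough for Proposition 1, an essential ε-optimal solution costs $(1+W/(2\varepsilon))^{(d-1)/2}$ oracle calls in the worst case, up to polynomial factors in $n$ and logarithmic factors. Up to those factors, randomization does not help, and no problem is harder than a Euclidean ball altered in one hidden direction. We have not treated the monotonic problems of [17]. It also remains open whether the same bound can be reached with polynomial arithmetic work per oracle call.
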